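# QUANTITATIVE STABILITY FOR QUASIMONOTONE EQUILIBRIUM PROBLEMS IN $\mathbb R^n$ UNDER MOST CONSTRAINTS: A SHARP TAIL BOUND AND APPLICATION TO QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Mansour, Elakri and Laghdir [2] derived Hölder estimates for equilibrium problems from strong quasiconvexity. We show that, in finite dimension, this assumption is unnecessary for most constraint sets, and we measure the exceptions. Let $f$ be a quasimonotone equilibrium bifunction on $\mathbb R^n$ that is semistrictly quasiconvex in its second argument and has an equilibrium on every compact convex set. Consider feasible sets $\{x: Ax+b\in\Theta\}$, with $\Theta$ closed and convex, and suppose that these sets and the data $(A,b)$ are bounded by $R$. Outside a set of data of measure at most $C/M$, every feasible set at distance at least $C/M$ from the unconstrained equilibria carries a unique solution. This solution moves by at most $\sqrt{2M\beta}$ under any convex perturbation of Hausdorff size $\beta\le1$. The constant $C$ depends only on $R$ and the dimensions, and not on $f$ or $\Theta$. The order $1/M$ and the exponent $1/2$ are optimal. Under an additional slope condition, perturbations of $f$ are covered as well. The results apply to every lower semicontinuous, semistrictly quasiconvex objective.

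*2020 Mathematics Subject Classification.* 49J40, 49K40, 90C31, 90C26, 53C17.

*Key words and phrases.* Equilibrium problems, quantitative stability, quasimonotonicity, error bounds, condition number, intrinsic Lipschitz graphs, quasiconvex programming.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open and convex, let $f:\Omega\times\Omega\to\mathbb R$, and let $K\subset\Omega$ be compact and convex. The equilibrium problem is to find $x\in K$ such that

$$EP(f,K)\qquad f(x,y)\ge0,\quad\forall y\in K.$$

Quantitative stability asks how far a solution $\bar x$ can move when the problem changes. For the constraints, the usual goal is

$$\|x-\bar x\|\le\big(2\kappa\,\mathrm{haus}(K,K')\big)^{1/2}\quad\text{for every solution $x$ of }EP(f,K').\tag{1.1}$$

Hölder and Lipschitz estimates of this kind have been obtained from strong monotonicity [3, 8, 21] and from strong quasimonotonicity [1]. Ait Mansour, Elakri and Laghdir [2, Theorem 4.13] reached plain quasimonotonicity by requiring $f(x,\cdot)$ to be Lipschitz and strongly quasiconvex. In each case the constant comes from a modulus that is assumed to be positive. Some assumption is needed, since even a linear program may have an edge of solutions.

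We ask what remains when no such modulus is available. Fix a closed convex set $\Theta\subset\mathbb R^q$ and put

$$K_\lambda=\{x\in\mathbb R^n:Ax+b\in\Theta\},\qquad\lambda=(A,b)\in\mathbb R^{q\times n}\times\mathbb R^q,$$

$$\Lambda_R=\{\lambda:\ \|\lambda\|\le R,\ \ \emptyset\ne K_\lambda\subset\bar B(0,R)\}.$$

This covers polyhedral, second-order cone and semidefinite constraints. We attach to each problem a condition number $\kappa(f,K)\in[1,\infty]$. When it is finite, the solution is unique and (1.1) holds for $\mathrm{haus}(K,K')\le1$. Let $Z$ be the union of $\mathbb R^n\setminus\Omega$ and the closure of the set $F$ of unconstrained equilibria.

Suppose that $f$ vanishes on the diagonal, is quasimonotone, is semistrictly quasiconvex in $y$, and has an equilibrium on every compact convex set. Our main result, Theorem 4.1, states that

$$\big|\{\lambda\in\Lambda_R:\ \operatorname{dist}(K_\lambda,Z)\ge C/M,\ \ \kappa(f,K_\lambda)>M\}\big|\le\frac CM,\qquad C=C(n,q,R).\tag{1.2}$$

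If $F$ is convex, as in quasiconvex programming, the distance condition can be replaced by $K_\lambda\cap Z=\emptyset$. No continuity of $f$ is required beyond what solvability may need. Linear programs already attain the order $1/M$. In this sense, no quasimonotone problem is ill-conditioned more often than a linear program, up to a constant factor.

The closest earlier results are of two kinds. Generic uniqueness and nondegeneracy are known for smooth programs [19], semialgebraic programs [11], and convex functions under linear perturbations [12], with geometric roots in [14]. Tail bounds for condition numbers and stability margins are known for linear and discrete problems with random data [6, 13, 17]. These methods do not apply here. The data have no smooth or algebraic structure. Nor can a random linear term be added, because an operator that stays quasimonotone under all constant perturbations is monotone [5]. We know of no earlier bound like (1.2), even for a fixed nonsmooth convex objective and general $\Theta$.

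The proof moves $K$ by a $(2n-1)$-parameter group of translations and shears. The parameters, solutions and normals together satisfy a cone condition in a Heisenberg group. A change of variables modelled on Minty's [18] turns this set into an intrinsic Lipschitz graph, which is differentiable almost everywhere by a theorem of Vittone [20]. We bound the integral of its gradient by a volume, in the spirit of Alberti and Ambrosio's treatment of monotone maps [4]. A rigidity lemma and a covering argument then control all scales at once.

Unlike the results of [2], ours are finite-dimensional and allow exceptional parameters. The constant $C$ comes in part from a compactness argument and is not explicit.

Section 2 contains the assumptions and the geometric tools. Section 3 defines $\kappa$ and gives a criterion for bounding it. Section 4 proves (1.2) and the perturbation estimates. Section 5 treats quasiconvex programs and sharpness.

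## 2. Preliminaries

Throughout, $n\ge2$, $m=n-1$ and $k=2m$. Vectors and the data $\lambda$ carry the Euclidean norm, and other matrices the operator norm. We write $|E|$ for outer Lebesgue measure. The space of nonempty compact convex subsets of $\mathbb R^n$, with the Hausdorff distance, is denoted by $\mathcal K$. The solution set of $EP(f,K)$ is $S(f,K)$.

### 2.1. Generalized convexity and standing assumptions

A quasiconvex function $g$ is *semistrictly quasiconvex* if $g(x)<g(y)$ implies $g<g(y)$ on $]x,y[$. It is *$\alpha$-strongly quasiconvex* if

$$g(tx+(1-t)y)\le\max\{g(x),g(y)\}-\alpha t(1-t)\|x-y\|^2,\qquad t\in[0,1].$$

Following [7], $f$ is *$\mu$-weakly quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le\mu\|x-y\|^2$. It is *quasimonotone* if this holds with $\mu=0$.

The following assumptions are in force throughout.

- $(\mathcal H_1)$ For every $x\in\Omega$, $f(x,x)=0$ and $f(x,\cdot)$ is semistrictly quasiconvex.
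- $(\mathcal H_2)$ Either $f$ is quasimonotone, or $f$ is $\mu$-weakly quasimonotone and $\alpha$-strongly quasiconvex in $y$, with $0\le\mu<\alpha/4$.
- $(\mathcal H_3)$ $S(f,K)\neq\emptyset$ for every $K\in\mathcal K$ contained in $\Omega$.

**Remark 2.1.** The second alternative in $(\mathcal H_2)$ is the relaxed setting of [2, Proposition 3.7]. None of our constants depends on $\alpha$ or $\mu$. By Ky Fan's inequality [15], $(\mathcal H_3)$ follows from $(\mathcal H_1)$ if every $f(\cdot,y)$ is upper semicontinuous. For existence results under upper-sign properties, see [7].

We put

$$D(x)=\{y\in\Omega:f(x,y)<0\},\qquad F=\{x\in\Omega:D(x)=\emptyset\},\qquad Z=\overline F\cup(\mathbb R^n\setminus\Omega).$$

Each $D(x)$ is convex. The distance to the empty set is $+\infty$.

### 2.2. Normal bundles

For $K\in\mathcal K$, let

$$\operatorname{Nor}K=\{(x,\nu)\in K\times\mathbb S^{n-1}:\langle\nu,y-x\rangle\ge0\ \ \forall y\in K\}.$$

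The map $(x,\nu)\mapsto x-\nu$ is a homeomorphism of $\operatorname{Nor}K$ onto the boundary of $K+\bar B(0,1)$. So $\operatorname{Nor}K$ is a compact topological $m$-manifold. Let $G$ be the closure in $\mathbb R^n\times\mathbb S^{n-1}$ of

$$G_0=\{(x,\nu)\in(\Omega\setminus F)\times\mathbb S^{n-1}:\langle\nu,y-x\rangle\le0\ \ \forall y\in D(x)\}.$$

**Lemma 2.2.**

(a) *If $x\in\Omega\setminus F$ and $f(x,y)\le0$, then $y\in\overline{D(x)}$. In particular, $x\in\overline{D(x)}$.*

(b) *If $(x_1,\nu_1)\in G$, $x\in\Omega\setminus F$ and $\langle\nu_1,x-x_1\rangle>0$, then $x_1\in\overline{D(x)}$.*

(c) *For $(x,\nu),(x',\nu')\in G$, we have $\min\{\langle\nu,x'-x\rangle,\langle\nu',x-x'\rangle\}\le0$.*

(d) *If $K\in\mathcal K$, $K\cap Z=\emptyset$ and $x\in S(f,K)$, then $(x,\nu)\in G\cap\operatorname{Nor}K$ for some $\nu$.*

(e) *The set $\{(x,\nu)\in G:x\notin Z\}$ is a topological $n$-manifold.*

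*Proof.* (a) If $f(x,y)=0$ and $z\in D(x)$, then $]y,z[\,\subset D(x)$ by semistrict quasiconvexity.

(b) By approximation, we may assume $(x_1,\nu_1)\in G_0$. The segment $]x_1,x]$ misses $\overline{D(x_1)}$, so $f(x_1,\cdot)>0$ on it by (a). If $f$ is quasimonotone, this gives $f(x,x_1)\le0$. In the other case of $(\mathcal H_2)$, strong quasiconvexity at the midpoint gives $f(x_1,x)>\frac\alpha4\|x-x_1\|^2$, which again rules out $f(x,x_1)>0$. Now apply (a).

(c) For elements of $G_0$ this follows from (b), and it passes to the closure.

(d) Separate the disjoint convex sets $D(x)$ and $K$. By (a), the separating hyperplane passes through $x$.

(e) Let $(x_0,\nu_0)\in G$ and $s>0$ satisfy $\bar B(x_0,3s)\cap Z=\emptyset$. Put $\pi(x,\nu)=x+s\nu$. If $\pi(x,\nu)=\pi(x',\nu')$, both terms in (c) equal $s(1-\langle\nu,\nu'\rangle)$, so $(x,\nu)=(x',\nu')$. Thus $\pi$ is injective on $G$. It is also continuous and proper, so it is a homeomorphism onto its image.

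If $\|z-x_0\|<2s$, then $(\mathcal H_3)$ and (d), applied to $\bar B(z,s)$, give $z\in\pi(G)$. Hence $\pi(G)$ is a neighborhood of $\pi(x_0,\nu_0)$. □

### 2.3. Intrinsic Lipschitz maps

Let $W\subset\mathbb R^k\times\mathbb R$ and $P:W\to\mathbb R^k$. Points are written $X=(z,w)$. The symbol $\Delta$ denotes a primed quantity minus the unprimed one. For $X\in W$ and $X'\in\mathbb R^{k+1}$, put

$$d_P(X,X')=\max\big\{\|\Delta z\|,\ |\Delta w-\langle P(X),\Delta z\rangle|^{1/2}\big\},\qquad Q(X,r)=\{X':d_P(X,X')<r\}.$$

The *box* $Q(X,r)$ is open and convex, and has volume $c_kr^{k+2}$. The *normalized coordinates* at $X$ and scale $r$ are

$$\hat z=\frac{\Delta z}r,\qquad\hat w=\frac{\Delta w-\langle P(X),\Delta z\rangle}{r^2},\qquad\hat P=\frac{\Delta P}r.\tag{2.1}$$

The map $P$ is *intrinsic Lipschitz* if $\|\Delta P\|\le\ell\,d_P(X,X')$ on $W$ for some $\ell$. In that case $d_P$ is symmetric and satisfies the triangle inequality on $W$, both up to factors depending only on $\ell$.

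Vitali's covering lemma therefore applies. Any family of boxes contained in $W$, with bounded radii, has a countable disjoint subfamily $Q(X_i,r_i)$ such that the boxes $Q(X_i,C_\ell r_i)$ cover all the centers. Consequently, Lebesgue's differentiation theorem holds for boxes when $W$ is open.

**Theorem 2.3** (Vittone [20, Theorem 1.1]). *If $W$ is open and $P$ is intrinsic Lipschitz, then for almost every $X\in W$ there is a matrix $\nabla P(X)$ such that*

$$P(X')-P(X)=\nabla P(X)\Delta z+o\big(d_P(X,X')\big)\quad\text{as }X'\to X.$$

This is the case of codimension $k$ in the Heisenberg group $\mathbb H^k$; codimension one is due to [16]. To compare notation, use the product

$$(a,b,t)(a',b',t')=\big(a+a',\,b+b',\,t+t'+\tfrac12(\langle a,b'\rangle-\langle b,a'\rangle)\big).$$

The intrinsic graph consists of the points $\gamma(X)=(0,z,w)(P(X),0,0)$, and

$$\gamma(X)^{-1}\gamma(X')=(0,\Delta z,\Delta w-\langle P(X),\Delta z\rangle)\,(\Delta P,0,0).$$

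So the cone condition and the differentiability in [20] are the properties stated above.

For two triples $(z,w,P)$ and $(z',w',P')$, put

$$\tau=\Delta w-\tfrac12\langle P+P',\Delta z\rangle.$$

Let $J=\operatorname{diag}(-I_m,I_m)$. We call a set of triples *firm* if any two of its elements satisfy

$$\|\Delta P\|^2\le\langle J\Delta P,\Delta z\rangle+2|\tau|.\tag{2.2}$$

With $d=d_P(X,X')$, the right side is at most $2\|\Delta P\|d+2d^2$, whence $\|\Delta P\|\le3d$. Thus a firm set is the graph of an intrinsic Lipschitz map, which we also call firm. Firmness and $\nabla P$ are unchanged by (2.1).

For a symmetric matrix $S$, define

$$T_S(z,w,P)=(\tilde z,\tilde w,P)=\big(z+SP,\ w+\tfrac12\langle SP,P\rangle,\ P\big).$$

This map preserves $\tau$, has inverse $T_{-S}$, and satisfies

$$\Delta\tilde z=\Delta z+S\Delta P,\qquad\Delta\tilde w-\langle P,\Delta\tilde z\rangle=\Delta w-\langle P,\Delta z\rangle+\tfrac12\langle S\Delta P,\Delta P\rangle.\tag{2.3}$$

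Given a map $P$, let $\Psi_S(X)$ consist of the first two components of $T_S(X,P(X))$.

**Lemma 2.4.** *Let $P$ be firm on an open set $W$. Let $S$ be symmetric, with either $\|S\|\le\frac12$ or $S=tJ$, $t\ge0$. Then $\Psi_S$ is a homeomorphism onto an open set, and for Borel functions $\chi\ge0$,*

$$\int_{\Psi_S(W)}\chi=\int_W(\chi\circ\Psi_S)\,|\det(I+S\nabla P)|.\tag{2.4}$$

*Moreover, almost everywhere,*

$$\|\nabla P\|\le1\qquad\text{and}\qquad|\det(I+tJ\nabla P)|\ge t\|\nabla P\|\quad(t\ge0).\tag{2.5}$$

*Proof.* In both cases $\langle J\Delta P,S\Delta P\rangle\ge-\frac12\|\Delta P\|^2$. So (2.2) gives

$$\tfrac12\|\Delta P\|^2\le\langle J\Delta P,\Delta\tilde z\rangle+2|\tau|.$$

Hence $T_S$ maps the graph of $P$ onto the graph of an intrinsic Lipschitz map $\tilde P$, with $\ell=5$. In particular $\Psi=\Psi_S$ is continuous and injective, and so it is open by invariance of domain. Its inverse is the map built in the same way from $\tilde P$ and $-S$. By (2.3),

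$$C^{-1}d_P(X,X')\le d_{\tilde P}(\Psi X,\Psi X')\le C\,d_P(X,X'),\tag{2.6}$$

where $C$ depends only on an upper bound for $\|S\|$.

The covering lemma now shows that $|\Psi(E)|$ and $|E|$ are comparable for Borel sets $E$. Let $j$ and $\tilde j$ be the densities of $E\mapsto|\Psi(E)|$ and $E\mapsto|\Psi^{-1}(E)|$. For almost every $X$,

$$j(X)\,\tilde j(\Psi X)=1,\qquad j(X)=\lim_{r\to0}\frac{|\Psi(Q(X,r))|}{|Q(X,r)|},$$

and both $N=\nabla P(X)$ and $\tilde N=\nabla\tilde P(\Psi X)$ exist.

In normalized coordinates at $X$ and $\Psi X$, the map $\Psi$ converges uniformly on the closed unit box, as $r\to0$, to

$$(\hat z,\hat w)\mapsto\big((I+SN)\hat z,\ \hat w+\tfrac12\langle SN\hat z,N\hat z\rangle\big).$$

Therefore $j(X)\le|\det(I+SN)|$. Likewise $\tilde j(\Psi X)\le|\det(I-S\tilde N)|$. Comparing the expansions of $P$ and $\tilde P$ gives $N=\tilde N(I+SN)$, so $(I-S\tilde N)(I+SN)=I$. Both upper bounds must then be equalities. This proves (2.4).

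Next take $\Delta z=\epsilon e$ and $\Delta w=\epsilon\langle P(X),e\rangle+\frac12\epsilon^2\langle Ne,e\rangle$. Then $\tau=o(\epsilon^2)$, and (2.2) yields $\|Ne\|^2\le\langle JNe,e\rangle$. Thus $\|N\|\le1$ and

$$\|(I+tJN)e\|^2\ge\|e\|^2+t^2\|Ne\|^2.$$

All singular values of $I+tJN$ are at least $1$, and the largest is at least $t\|N\|$. This proves (2.5). □

The next lemma converts a small integral of the gradient into a uniform bound. A related compactness argument in $\mathbb H^1$ appears in [9].

**Lemma 2.5.** *There is $L=L(k)\ge2$ with the following property. If $P$ is defined and firm on $Q(X,Lr)$, and*

$$\int_{Q(X,Lr)}\|\nabla P\|\le\frac{r^{k+2}}L,\tag{2.7}$$

*then $\|P(X')-P(X)\|\le r/2$ on the closure of $Q(X,r)$.*

*Proof.* Suppose not, and put $Q_i=\{\|z\|<i,\ |w|<i^2\}$. After normalization, there are firm maps $P_i$ on $Q_i$ with

$$P_i(0)=0,\qquad\int_{Q_i}\|\nabla P_i\|\le1/i,\qquad\sup_{Q_1}\|P_i\|>1/2.$$

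On every compact set these maps are uniformly bounded and uniformly $\frac12$-Hölder. A subsequence converges locally uniformly to a continuous map $P\not\equiv0$ on $\mathbb R^{k+1}$, with $P(0)=0$.

Let $\|S\|\le\frac12$, and let $\Psi^i_S$ be the map associated with $P_i$. By (2.6) at the origin,

$$\Psi_S^i(Q_i)\cap Q_{i/(2C)}=\Psi_S^i(\overline{Q_{i/2}})\cap Q_{i/(2C)}.$$

This set is nonempty, open and closed in $Q_{i/(2C)}$, so it equals $Q_{i/(2C)}$. For $\chi\in C_c^\infty$, (2.6) also shows that the supports of $\chi\circ\Psi^i_S$ lie in a compact set independent of $i$ and $S$. Passing to the limit in (2.4) gives

$$\int\chi\circ\Psi_S=\int\chi.\tag{2.8}$$

Fix a unit vector $e$ and put $\varphi=\langle P,e\rangle$. Take $S=\epsilon\,e\otimes e$ and differentiate (2.8) at $\epsilon=0$. We get

$$\int\big(\varphi\,\partial_e\chi+\tfrac12\varphi^2\,\partial_w\chi\big)=0.$$

Using product test functions and continuity, we see that $\varphi$ is a weak solution of Burgers' equation $\varphi_s+(\varphi^2/2)_w=0$ on each plane $\{(z_0+se,w)\}$.

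A continuous weak solution on the whole plane is constant. We recall the reason, using Dafermos' argument [10]. Through each point there is a curve with $\xi'(s)=\varphi(s,\xi(s))$. Along it, the equation gives

$$\frac d{ds}\int_{\xi(s)}^{\xi(s)+\epsilon}\varphi(s,w)\,dw=-\tfrac12\big(\varphi(s,\xi(s)+\epsilon)-\varphi(s,\xi(s))\big)^2.$$

Divide by $\epsilon$ and let $\epsilon\to0$ from either side. This shows that $\varphi$ is both nonincreasing and nondecreasing along the curve. The maximal curves are thus complete straight lines. Two lines with different slopes would meet at a point where $\varphi$ has two values. So $\varphi$ is constant on the plane.

Since $e$ is arbitrary, $P$ is independent of $w$ and $\langle P(z')-P(z),z'-z\rangle=0$. As $P(0)=0$, we obtain $\langle P(z'),z\rangle=-\langle P(z),z'\rangle$. Hence $P(z)=Nz$ with $N$ skew-symmetric. Now (2.8) with $S=I/2$ gives $\det(I+N/2)=1$, which forces $N=0$. This is a contradiction. □

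## 3. Error bounds and uniqueness

Our assumptions say nothing about the size of the values of $f$. We therefore measure the defect of an approximate solution by the length of a translation that removes it.

**Definition 3.1.** Let $K\in\mathcal K$ with $K\subset\Omega$. The *condition number* $\kappa(f,K)$ is the infimum of all $M\ge1$ for which some $\bar x\in S(f,K)$ has the following property. Whenever $x\in\Omega$ and $a\in\mathbb R^n$ satisfy $\operatorname{dist}(x,K)\le1$ and

$$f(x,y+a)\ge0\quad\text{for all }y\in K\text{ with }\|y-\bar x\|\le\|x-\bar x\|\text{ and }y+a\in\Omega,\tag{3.1}$$

one has

$$\|x-\bar x\|^2\le M\big(\operatorname{dist}(x,K)+\|a\|\big).\tag{3.2}$$

If $\kappa(f,K)<\infty$, the choice $a=0$ shows that $S(f,K)=\{\bar x\}$. The infimum is then attained.

Write points as $x=(y,t)\in\mathbb R^m\times\mathbb R$. A unit vector $\nu$ with $\nu_n>0$ is a positive multiple of $(-p,1)$ for a unique *slope* $p\in\mathbb R^m$. We then also write $(x,p)$ for $(x,\nu)$. For $u=(u_1,u_2)\in\mathbb R^m\times\mathbb R^m$ and $v\in\mathbb R$, put

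$$h_{u,v}(y,t)=(y+u_1,\ t+\langle u_2,y\rangle+v).$$

Then $(x,p)\in\operatorname{Nor}K$ if and only if $(h_{u,v}x,\,p+u_2)\in\operatorname{Nor}(h_{u,v}K)$.

A triple $(K,\bar x,\bar\nu)$ is *admissible* if $K\in\mathcal K$, $(\bar x,\bar\nu)\in G\cap\operatorname{Nor}K$ and $\bar\nu_n\ge n^{-1/2}$. Its slope satisfies $\|\bar p\|\le\sqrt n$. Its *adapted coordinates* are

$$\phi(y,t)=(y-\bar y,\ t-\bar t-\langle\bar p,y-\bar y\rangle).$$

In these coordinates $\bar x=0$, $K\subset\{t\ge0\}$, and a slope $p$ becomes $p-\bar p$.

**Definition 3.2.** Let $M\ge1$. An admissible triple is *$M$-regular* if the following holds in its adapted coordinates. Whenever

$$0<r\le1,\qquad\|u\|\le\frac r{2M},\qquad|v|\le\frac{r^2}{2M},$$

there are $x_0=(y_0,t_0)\in K$ and $p\in\mathbb R^m$ with

$$\|y_0\|\le r/2,\qquad\|p\|\le r/2,\qquad(h_{u,v}x_0,\,p)\in G\cap\operatorname{Nor}(h_{u,v}K).$$

This condition concerns only $2n-1$ parameters. Nevertheless, it controls all approximate solutions.

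**Proposition 3.3.** *Let $(K,\bar x,\bar\nu)$ be $M$-regular, with $\bar x\in S(f,K)$, $K\subset\bar B(0,R)$ and $\operatorname{dist}(K,Z)\ge1/M$. Then $\kappa(f,K)\le C_0M$, where $C_0=C_0(n,R)$.*

*Proof.* Let $x\neq\bar x$ and $a$ be as in Definition 3.1. Put

$$\rho=\|x-\bar x\|,\qquad e=\operatorname{dist}(x,K)+\|a\|,\qquad K_\rho=K\cap\bar B(\bar x,\rho).$$

Let $c=2(1+\sqrt n)$. The linear part of $\phi$ and its inverse have norm at most $c/2$. Set

$$r=\frac\rho{\max\{4(2R+1),\,5c\}}\le\frac14,\qquad s=\frac r{4M}.$$

It suffices to prove $ce\ge sr/2$. Suppose that $ce<sr/2$.

Then $e<1/M$, so $x\notin F$. By (3.1), the convex sets $D(x)$ and $K_\rho+a$ are disjoint. Choose a unit vector $\nu'$ such that

$$\langle\nu',\xi-\xi_0\rangle\le\|a\|\qquad\text{for all }\xi\in\overline{D(x)},\ \xi_0\in K_\rho.\tag{3.3}$$

Let $x'$ be the projection of $x$ on $K$. Taking $\xi=x$ and $\xi_0=\bar x$ gives

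$$\langle\nu',x'-\bar x\rangle\le e.\tag{3.4}$$

In adapted coordinates, write $x'=(y',t')$. The functional $\nu'$ becomes a multiple of a unit covector $(\omega,\vartheta)$, with factor at least $2/c$.

Take $u,v,x_0,p$ as in Definition 3.2. Let $h$ be the map given by $h_{u,v}$ in adapted coordinates, and let $\nu_1$ be the unit normal corresponding to $p$. Since $0\in K$ and $(x_0,p-u_2)\in\operatorname{Nor}K$, we have

$$0\le t_0\le\langle p-u_2,y_0\rangle\le r^2/2.$$

Hence $\|x_0-\bar x\|\le cr/2$, and $x_0\in K_\rho$. There are two cases.

- If $\langle\nu_1,x-hx_0\rangle>0$, Lemma 2.2(b) and (3.3) give $\langle\nu',hx_0-x_0\rangle\le e$.
- Otherwise $\langle\nu_1,x'-hx_0\rangle\le e$. Since $\langle\nu_1,hx'-hx_0\rangle\ge0$, we get $\langle\nu_1,x'-hx'\rangle\le e$.

In adapted coordinates, $\nu_1$ is a multiple of $(-p,1)$ with factor at least $1/c$. Therefore

$$\min\big\{\langle\omega,u_1\rangle+\vartheta(\langle u_2,y_0\rangle+v),\ \ \langle p,u_1\rangle-\langle u_2,y'\rangle-v\big\}\le ce<sr/2.$$

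Choose $u_1=s\omega/\|\omega\|$ and $u_2=-sy'/\|y'\|$, with $0/0=0$, and take $v=\pm2sr$. These choices are allowed in Definition 3.2. They give, for both signs,

$$\min\big\{\|\omega\|\pm2\vartheta r,\ \ \|y'\|\mp2r\big\}<r.\tag{3.5}$$

The lower sign forces $\|\omega\|<r+2\vartheta r$. Thus $\vartheta>-\frac12$ and $\|\omega\|<3r\le\frac34$. Since $(\omega,\vartheta)$ is a unit vector, it follows that $\vartheta>\frac12$. The upper sign in (3.5) now forces $\|y'\|<3r$. Finally, (3.4) gives

$$0\le t'\le2(ce+9r^2)<5r.$$

So $\rho\le e+\frac c2\cdot8r<5cr\le\rho$, a contradiction. □

## 4. Quantitative stability

### 4.1. The distribution of the condition number

We now state the main result.

**Theorem 4.1.** *For all $n\ge2$, $q\ge1$ and $R>0$, there is $C=C(n,q,R)$ with the following properties. Let $f$ satisfy $(\mathcal H_1)$–$(\mathcal H_3)$, let $\Theta\subset\mathbb R^q$ be closed and convex, and let $M\ge1$.*

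i) *We have*
$$\big|\{\lambda\in\Lambda_R:\ \operatorname{dist}(K_\lambda,Z)\ge C/M,\ \ \kappa(f,K_\lambda)>M\}\big|\le C/M.$$

ii) *If $F$ is convex or empty, then*
$$\big|\{\lambda\in\Lambda_R:\ K_\lambda\cap Z=\emptyset,\ \ \kappa(f,K_\lambda)>M\}\big|\le C/M.$$

iii) *Whatever $F$ is, $\kappa(f,K_\lambda)<\infty$ for almost every $\lambda$ such that $K_\lambda$ is nonempty, compact and disjoint from $Z$.*

Let $\mathcal B_M$ be the family of sets $K$ that occur in an admissible triple which is not $M$-regular. The admissible triples form a closed subset of the $\sigma$-compact space $\mathcal K\times\mathbb R^n\times\mathbb S^{n-1}$. The $M$-regular triples also form a closed set, since one can pass to limits in the points $(x_0,p)$ of Definition 3.2. Hence $\mathcal B_M$ is $\sigma$-compact, and in particular Borel.

We first work on the images of a single set. Put $H=\{(u,v):\|u\|\le1,\ |v|\le1\}$.

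**Proposition 4.2.** *There is $C_1=C_1(n,R)\ge1$ such that, for all $K\in\mathcal K$ with $K\subset\bar B(0,R)$ and all $M\ge1$,*

$$\big|\{(u,v)\in H:\ h_{u,v}K\in\mathcal B_M,\ \ \operatorname{dist}(h_{u,v}K,Z)\ge C_1/M\}\big|\le C_1/M.$$

*Proof.* All constants in this proof depend only on $n$ and $R$.

**Step 1: a cone condition.** Consider two elements with slopes, $(y,t,p)\in G$ and $(y_0,t_0,p_0)\in\operatorname{Nor}K$. Exactly one map $h_{u,v}$ sends the second to the first, namely the one with

$$u=(y-y_0,\ p-p_0),\qquad v=t-t_0-\langle p-p_0,y_0\rangle.$$

Put $P=(p,-y_0)$, and let $\Sigma$ be the set of all triples $(u,v,P)$ obtained in this way.

The triple determines the two elements, because $(y_0,t_0)$ is the lowest point of $K$ over $y_0$. Bounded sets of triples come from bounded sets of elements, so $\Sigma$ is closed.

For two elements $(y,t,p)$ and $(y',t',p')$, we have

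$$\min\{\Delta t-\langle p,\Delta y\rangle,\ -\Delta t+\langle p',\Delta y\rangle\}=\tfrac12\langle\Delta p,\Delta y\rangle-\big|\Delta t-\tfrac12\langle p+p',\Delta y\rangle\big|.$$

This quantity is nonpositive on $G$, by Lemma 2.2(c), and nonnegative on $\operatorname{Nor}K$. For two points of $\Sigma$, put

$$\tau_G=\Delta t-\tfrac12\langle p+p',\Delta y\rangle,\qquad\tau_K=\Delta t_0-\tfrac12\langle p_0+p_0',\Delta y_0\rangle.$$

Then $\langle\Delta p,\Delta y\rangle\le2|\tau_G|$ and $\langle\Delta p_0,\Delta y_0\rangle\ge2|\tau_K|$. Substituting $y=y_0+u_1$, $p_0=p-u_2$ and $t=t_0+\langle u_2,y_0\rangle+v$ gives

$$\tau_G-\tau_K=\Delta v-\tfrac12\langle P+P',\Delta u\rangle,\qquad\langle\Delta p_0,\Delta y_0\rangle-\langle\Delta p,\Delta y\rangle=\langle J\Delta P,\Delta u\rangle.$$

Consequently,

$$\langle J\Delta P,\Delta u\rangle\ge-2\big|\Delta v-\tfrac12\langle P+P',\Delta u\rangle\big|.\tag{4.1}$$

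To $(u,v,P)\in\Sigma$ associate the triple

$$(z,w,P)=T_J(Mu,Mv,P).$$

By (4.1), these triples form a firm set. It is closed, and it is the graph of a map $P:W\to\mathbb R^k$ that is bounded on bounded sets. So $W$ is closed. By (2.3), for $X,X'\in W$,

$$M\Delta u=\Delta z-J\Delta P,\qquad M(\Delta v-\langle P,\Delta u\rangle)=\Delta w-\langle P,\Delta z\rangle-\tfrac12\langle J\Delta P,\Delta P\rangle.\tag{4.2}$$

In particular, with $d=d_P(X,X')$,

$$\|\Delta P\|\le3d,\qquad\|\Delta u\|\le\frac{4d}M,\qquad|\Delta v-\langle P,\Delta u\rangle|\le\frac{6d^2}M.\tag{4.3}$$

**Step 2: the graph has no holes.** Let $L$ be as in Lemma 2.5. Let $W_1$ be the set of $X\in W$ whose associated data satisfy

$$(u,v)\in H,\qquad\|p\|\le\sqrt n,\qquad\operatorname{dist}(h_{u,v}K,Z)\ge C_1/M.$$

We claim that $Q(X,L)\subset W$ for every $X\in W_1$, provided $C_1$ is large enough.

Let $X'\in W\cap Q(X,L)$. By (4.3), $\mathrm{haus}(h_{u',v'}K,h_{u,v}K)\le C/M$. If $C_1>C$, the point $(y',t')\in h_{u',v'}K$ lies outside $Z$. By Lemma 2.2(e), the pairs of elements near the pair defining $X'$ form a manifold of dimension $n+m=k+1$. They are mapped continuously and injectively into $W\subset\mathbb R^{k+1}$. By invariance of domain, $X'$ is interior to $W$.

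Thus $W\cap Q(X,L)$ is nonempty, open and closed in the convex set $Q(X,L)$. The claim follows.

**Step 3: an integral bound.** Let $W_2=\bigcup_{X\in W_1}Q(X,L)$. This is an open subset of $W$, and $u,v,P$ are bounded on it by (4.3). Since

$$\Psi_{MJ}(X)=\Big(Mu+(M+1)JP,\ \ Mv+\tfrac{M+1}2\langle JP,P\rangle\Big),$$

we have $|\Psi_{MJ}(W_2)|\le CM^{k+1}$. Lemma 2.4 gives

$$\int_{W_2}\|\nabla P\|\le CM^k.\tag{4.4}$$

**Step 4: good points are regular.** Call $X\in W_1$ *good* if (2.7) holds for all $0<r\le1$. Suppose that a good point $X$ corresponds to an admissible triple $(h_{u,v}K,\bar x,\bar\nu)$. We show that this triple is $M$-regular.

Fix $0<r\le1$, $\|u^*\|\le r/(2M)$ and $|v^*|\le r^2/(2M)$. In the coordinates (2.1), Lemma 2.5 gives $\|\hat P\|\le\frac12$ on the closed unit box. So the continuous map

$$(\hat z,\hat w)\longmapsto\Big(\frac{Mu^*}r+J\hat P,\ \ \frac{Mv^*}{r^2}+\tfrac12\langle J\hat P,\hat P\rangle\Big),\qquad\hat P=\hat P(\hat z,\hat w),$$

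sends this box into itself. By Brouwer's theorem it has a fixed point. By (4.2), the fixed point yields $(u',v',P')\in\Sigma$ with

$$\Delta u=u^*,\qquad\Delta v-\langle P,\Delta u\rangle=v^*,\qquad\|\Delta P\|\le r/2.$$

Direct substitution shows that, for the adapted coordinates $\phi$ of the triple,

$$\phi\circ h_{u',v'}\circ h_{u,v}^{-1}\circ\phi^{-1}=h_{u^*,v^*}.$$

Since $\Delta P=(p'-\bar p,\ y_0-y_0')$, the point $h_{u,v}(y_0',t_0')$ and the slope $p'$ meet the requirements of Definition 3.2.

**Step 5: covering the other points.** For each $X\in W_1$ that is not good, choose $r\le1$ violating (2.7). The covering lemma gives disjoint boxes $Q(X_i,Lr_i)\subset W_2$ such that the boxes $Q(X_i,Cr_i)$ cover all these points. By (4.4),

$$\sum_ir_i^{k+2}\le L\int_{W_2}\|\nabla P\|\le CM^k.$$

By (4.3), the parameters $(u,v)$ of the points of $W\cap Q(X_i,Cr_i)$ lie in a set of measure at most $C(r_i/M)^k(r_i^2/M)$. Summing over $i$ gives at most $C/M$. Together with Step 4, this proves the proposition after enlarging $C_1$. □

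*Proof of Theorem 4.1.* Regard $\lambda$ as the affine map $x\mapsto Ax+b$. If $h$ is an affine map of determinant one, then $hK_\lambda=K_{\lambda\circ h^{-1}}$, and $\lambda\mapsto\lambda\circ h^{-1}$ preserves Lebesgue measure. The map $\lambda\mapsto K_\lambda$ has closed graph. It follows that $\Lambda_R$ is Borel and that this map is Borel from $\Lambda_R$ to $\mathcal K$.

There is $R'=R'(n,R)$ such that $\lambda\circ h_{u,v}^{-1}\in\Lambda_R$ and $(u,v)\in H$ imply $\lambda\in\Lambda_{R'}$. Let $\mathcal B\subset\mathcal K$ be Borel, and let $E=\{\lambda\in\Lambda_R:K_\lambda\in\mathcal B\}$. Fubini's theorem gives

$$|H|\,|E|=\int\!\!\int_H\mathbf 1_E(\lambda\circ h_{u,v}^{-1})\,du\,dv\,d\lambda\le|\Lambda_{R'}|\sup_{K\subset\bar B(0,R')}\big|\{(u,v)\in H:h_{u,v}K\in\mathcal B\}\big|.\tag{4.5}$$

Here $|\Lambda_{R'}|$ is at most the volume of a ball of radius $R'$ in the data space.

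i) Let $C_1=C_1(n,R')$ and $\mathcal B=\{K\in\mathcal B_M:\operatorname{dist}(K,Z)\ge C_1/M\}$. By (4.5) and Proposition 4.2, $|E|\le C/M$. Repeat this in $2n$ orthonormal coordinate systems whose last vectors are $\pm e_1,\dots,\pm e_n$, and discard the resulting sets $E$.

Let $\lambda\in\Lambda_R$ be a remaining parameter with $\operatorname{dist}(K_\lambda,Z)\ge C_1/M$. By $(\mathcal H_3)$ and Lemma 2.2(d), there is a solution $\bar x$ with $(\bar x,\bar\nu)\in G\cap\operatorname{Nor}K_\lambda$ for some $\bar\nu$. The triple $(K_\lambda,\bar x,\bar\nu)$ is admissible in one of the coordinate systems, and so it is $M$-regular there. Proposition 3.3 gives $\kappa(f,K_\lambda)\le C_0M$.

Replacing $M$ by $M/C_0$ proves i) for $M\ge C_0$. Enlarging $C$ covers the remaining values.

ii) It remains to bound the measure of the parameters with $0<\operatorname{dist}(K_\lambda,Z)<C/M$. Fix $K\in\mathcal K$. If $0<\operatorname{dist}(K+a,Z)<\epsilon$, then $a$ lies within $\epsilon$ of the boundary of one of the convex sets

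$$\overline F-K,\qquad\{a:K+a\subset\Omega\}.$$

Such points $a$ occupy measure at most $C(n)\epsilon$ in the unit ball. The averaging argument (4.5), with translations in place of $h_{u,v}$, finishes the proof.

iii) Fix $R$ and a positive lower bound for $\operatorname{dist}(K_\lambda,Z)$, and let $M\to\infty$ in i). Then take a countable union. □

### 4.2. Perturbation of the feasibility set and of the bifunction

Perturbations of $K$ need no further assumption. To perturb the values of $f$, we need a scale for them, since replacing $f$ by $f^3$ does not change $\kappa$. We use the following first-order slope condition.

- $(\mathcal H_4)$ There are $\sigma,\eta_0>0$ and a neighborhood $V\subset\Omega$ of $K$ such that
$$\operatorname{dist}\big(y,\{z\in\Omega:f(x,z)<-\eta\}\big)\le\eta/\sigma$$
whenever $x,y\in V$, $f(x,y)\le0$ and $0<\eta\le\eta_0$.

For $f(x,y)=\langle T(x),y-x\rangle$, this holds if $\|T\|\ge\sigma$ near $K$.

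**Theorem 4.3.** *Let $\kappa=\kappa(f,K)<\infty$ and $S(f,K)=\{\bar x\}$. Let $K'\in\mathcal K$ satisfy $K'\subset\Omega$ and $\beta:=\mathrm{haus}(K,K')\le1$.*

i) *Every $x\in S(f,K')$ satisfies $\|x-\bar x\|\le(2\kappa\beta)^{1/2}$.*

ii) *Assume $(\mathcal H_4)$ and let $0\le\delta<2$. If $\beta$ and $\varepsilon>0$ are small enough, then every $x\in K'$ with*
$$f(x,y)\ge-\varepsilon\|y-x\|^\delta\quad\text{for all }y\in K'\setminus\{x\}$$
*satisfies*
$$\|x-\bar x\|\le2(\kappa\beta)^{1/2}+\Big(\frac{18\kappa\varepsilon}\sigma\Big)^{\frac1{2-\delta}}.\tag{4.6}$$

*Proof.* i) If $x\in F$, then (3.1) holds with $a=0$. Otherwise, separate $D(x)$ from $K'$ by a unit vector $\nu$ pointing towards $K'$. Then (3.1) holds with $a=s\nu$ for every $s>\beta$. Apply (3.2) and let $s\downarrow\beta$.

ii) Put $\rho=\|x-\bar x\|$. If $\rho\le\beta$, then (4.6) is clear. Otherwise let $\eta=\varepsilon(3\rho)^\delta$. This number is small with $\varepsilon$, since $\rho\le\operatorname{diam}K+1$.

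The convex set $E=\{z:f(x,z)<-\eta\}$ is nonempty by $(\mathcal H_4)$ with $y=x$. It is disjoint from $K''=K'\cap\bar B(x,3\rho)$. Separate the two sets by a unit vector $\nu$ pointing towards $K''$.

Each $y\in K\cap\bar B(\bar x,\rho)$ is within $\beta$ of $K''$. Let $s$ be slightly larger than $\beta+\eta/\sigma$. Then $y+s\nu\in V$ and $\operatorname{dist}(y+s\nu,E)>\eta/\sigma$. By $(\mathcal H_4)$, $f(x,y+s\nu)>0$. So (3.2) gives

$$\rho^2\le\kappa(2\beta+\eta/\sigma)\le2\kappa\beta+9\kappa\varepsilon\rho^\delta/\sigma.$$

One of the last two terms is at least $\rho^2/2$, and (4.6) follows. □

**Remark 4.4.**

- Suppose that $f=f_{\bar p}$ and $|f_p(x,y)-f_{\bar p}(x,y)|\le\theta\|p-\bar p\|^\gamma\|y-x\|^\delta$, as in assumption $(\mathcal A_1)$ of [2]. Then (4.6) applies to every solution of $EP(f_p,K')$, with $\varepsilon=\theta\|p-\bar p\|^\gamma$. We recover the exponents $\gamma/(2-\delta)$ and $1/2$ of [2, Theorems 4.11 and 4.13]. The number $\sigma/\kappa$ takes the place of the modulus of strong quasiconvexity. The perturbed bifunction $f_p$ needs no convexity or monotonicity.
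- In the setting of Theorem 4.1 ii), let $\lambda$ be random with density at most $\varrho$, concentrated on $\{\lambda\in\Lambda_R:K_\lambda\cap Z=\emptyset\}$. Then the Hölder constant $\sqrt{2\kappa}$ exceeds $t\ge2$ with outer probability at most $2C\varrho/t^2$.

## 5. Application to parametric quasiconvex programming

For $g:\Omega\to\mathbb R$, consider the programs

$$(PQP)_\lambda\qquad\min_{x\in K_\lambda}g(x).$$

**Theorem 5.1.** *Let $g$ be lower semicontinuous and semistrictly quasiconvex, and let $M\ge1$. There is a set $E_M$ of measure at most $C(n,q,R)/M$ with the following property. Let $\lambda\in\Lambda_R\setminus E_M$, and suppose that $K_\lambda\subset\Omega$ contains no minimizer of $g$ over $\Omega$. Then:*

1. *The program $(PQP)_\lambda$ has a unique solution $x_\lambda$. If $x$ minimizes $g$ over a compact convex set $K'\subset\Omega$ with $\beta=\mathrm{haus}(K_\lambda,K')\le1$, then*
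$$\|x-x_\lambda\|\le(2M\beta)^{1/2}.$$

2. *Suppose in addition that $g$ is $C^1$ near $K_\lambda$ and $\|\nabla g\|>\sigma>0$ on $K_\lambda$. Then*
$$g(x)\ge g(x_\lambda)+\frac\sigma{18M}\|x-x_\lambda\|^2$$
*for all $x\in K_\lambda$ with $g(x)$ close enough to $g(x_\lambda)$. Moreover, let $\tilde g$ be any function with $|\tilde g-g|\le\varepsilon$ on $K'$. If $\beta$ and $\varepsilon$ are small enough, every minimizer $x$ of $\tilde g$ over $K'$ satisfies*
$$\|x-x_\lambda\|\le2(M\beta)^{1/2}+6(M\varepsilon/\sigma)^{1/2}.$$

*Proof.* The bifunction $f(x,y)=g(y)-g(x)$ satisfies $(\mathcal H_1)$–$(\mathcal H_3)$. The set $F=\operatorname{Argmin}_\Omega g$ is convex and relatively closed in $\Omega$. The first assertion follows from Theorems 4.1 ii) and 4.3 i).

Under the additional assumption, a step of length $\eta/\sigma$ along $-\nabla g$ lowers $g$ by more than $\eta$. This holds uniformly near $K_\lambda$ for small $\eta$, so $(\mathcal H_4)$ is satisfied. Now apply Theorem 4.3 ii) with $\delta=0$. For the first inequality, take $K'=K_\lambda$ and the error $g(x)-g(x_\lambda)$. For the second, take the error $2\varepsilon$. □

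**Remark 5.2.** In [2, Theorem 5.4], uniqueness and the exponent $1/2$ are obtained at every parameter, for Lipschitz and strongly quasiconvex $g$. The first assertion above removes both hypotheses outside $E_M$. The second produces a local form of the strong minimizers of [2].

We finish by showing that the estimates are sharp. In both examples $\Omega=\mathbb R^n$, $q=n$ and $g(x)=\langle e_1,x\rangle$, so that $Z=\emptyset$.

**Example 5.3 (the order $1/M$ is optimal).** Let $\Theta=[0,1]^n$. Take $\lambda$ in a small fixed neighborhood of $(A_0,0)$, where $A_0$ is the permutation matrix exchanging $e_1$ and $e_2$. This neighborhood lies in $\Lambda_R$ for a suitable $R$. The set $K_\lambda$ is a parallelepiped whose edge vectors are the columns $a_1,\dots,a_n$ of $A^{-1}$.

The function $\gamma(\lambda)=\langle e_1,a_1\rangle$ vanishes at $(A_0,0)$ and has nonzero gradient there. So the parameters with $|\gamma|\le\epsilon$ have measure at least $c\epsilon$ for small $\epsilon$.

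For such a parameter, replace $a_1$ by $a_1-\gamma e_1$. The new parallelepiped $K'$ is within $\epsilon$ of $K_\lambda$, and its minimizers contain a segment of length at least $1/2$. One of them is at distance at least $1/4$ from any given point. Hence (1.1) requires $\kappa\ge1/(32\epsilon)$.

Thus the exceptional sets in Theorems 4.1 and 5.1 have measure at least $c'/M$ for large $M$. Note also that when $\gamma=0$, no change of $b$ restores uniqueness. The matrix $A$ must therefore be allowed to vary.

**Example 5.4 (the exponent $1/2$ is optimal).** Let $\Theta$ be the unit ball. For every invertible $A$, the set $K_\lambda$ is an ellipsoid. Put

$$K'=K_\lambda\cap\{g\ge\min\nolimits_{K_\lambda}g+\epsilon\}.$$

Then $\mathrm{haus}(K_\lambda,K')=O(\epsilon)$, while $\operatorname{Argmin}_{K'}g$ has diameter of order $\sqrt\epsilon$. So no exponent larger than $1/2$ is valid in (1.1) at any of these parameters.
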